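\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Limits of Robust Barycenter Estimation:\\ A Square-Root Law Attained by Semi-Unbalanced Optimal Transport}
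\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Semi-Unbalanced Optimal Transport} (SUOT) barycenters were proposed for averaging $K$ distributions that contain outliers and imbalanced classes. We determine, up to logarithmic factors, how robust \textit{any} barycenter method can be in high dimension. Consider the methods that solve the quadratic barycenter problem in the unit ball of $\bbR^d$ up to an additive error $\delta$. Let each source receive a fraction $\eps$ of outliers, and let its weights change by factors within $1\pm\rho$. Until it reaches a constant, the smallest worst-case displacement of the output is of order
\[
\frac{(\eps+\rho)\sqrt d}{\delta}\quad\text{for }K=2,\qquad\qquad \sqrt{\frac{\eps d}{\delta}}+\frac{\rho\sqrt d}{\delta}\quad\text{for every }K\ge3 .
\]
Thus three sources amplify outliers in a way that no accurate method can prevent. About a $\delta/d$ fraction of outliers can move the output by a constant, and the gross-error sensitivity is superpolynomial in $d$. Both rates are attained by the SUOT barycenter with a Kullback--Leibler penalty and a soft $c$-transform, tuned without knowledge of $\eps$, $\rho$ or $K$. The main lower bound embeds a fast Hadamard transform into a three-marginal transport problem.
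\end{abstract}

\section{Introduction}

The Optimal Transport (OT) barycenter \citep{AC} merges several data sources into one distribution by minimizing the average cost of transporting them to it. It has to account for all the mass of every source, including outliers and over-represented classes. To remove this defect, \citet{G} let the sources be reweighted at a price, and built a neural solver for the resulting SUOT barycenter. Their theory covers duality and the quality of approximate solutions. Robustness itself is shown by experiments, in which an unbalancedness parameter $\tau$ trades precision against resistance to corrupted data.

This leaves two questions. What is the best possible trade-off between precision and robustness? And is the semi-unbalanced relaxation the right way to reach it? For the mean of a sample, questions of this kind are the starting point of robust statistics \citep{Hu,Ha}. We answer them for barycenters, with no regularity assumptions on the sources.

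The answer changes between two and three sources. With two sources, the effect of a fraction $\eps$ of outliers can be kept linear in $\eps$, with a constant polynomial in $d$. With three, every accurate method suffers an effect of order $\sqrt\eps$, down to $\eps=\exp(-d^{1/4}/C)$. This is much stronger than instability of the exact barycenter. A method may return any distribution whose cost is within a fixed constant of the optimum, and may use unlimited computation.

Our \textbf{contributions} are the following.
\begin{enumerate}[leftmargin=*]
\item We find the optimal bias of barycenter estimation under outliers and class imbalance, jointly in $\eps,\rho,\delta,d,K$ and up to logarithms (\S\ref{sec-main}).
\item We prove that a smoothed SUOT barycenter attains it. These guarantees hold in total variation and for general bounded costs (\S\ref{sec-upper}).
\item We prove matching lower bounds for all methods (\S\ref{sec-lower}). The square-root bound for three sources is the central result.
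\item We show by an example that the guarantees need both unbalancedness and smoothing (\S\ref{sec-example}).
\end{enumerate}

\textbf{Notations.} We write $\bbP_{[1:K]}=(\bbP_1,\dots,\bbP_K)$, and $\cP(\cX)$ for all Borel probability measures on $\cX$. A measure $\gamma$ on $\cX\times\cY$ has marginals $\gamma_x,\gamma_y$ and conditionals $\gamma(\cdot|x)$. The variation norm of a signed measure is $\|\cdot\|_1$, and $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. We use $\KL$ for relative entropy, $\bbW_1$ for the Wasserstein-1 distance and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes a large absolute constant that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $\delta_0$ is a sufficiently small absolute constant.

\section{Background}

In \S\ref{sec-bary} we recall the OT and SUOT barycenter problems. In \S\ref{sec-setup} we define accuracy and bias.

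\subsection{(Semi-)Unbalanced Optimal Transport Barycenters}\label{sec-bary}

Let $\cX_k,\cY$ be compact metric spaces, let $c_k:\cX_k\times\cY\to[0,1]$ be continuous costs, and let $\lambda_k>0$ sum to one. Write $\OT_{c_k}(\bbP_k,\bbQ)$ for the minimum of $\int c_k\,d\gamma$ over couplings $\gamma$ of $\bbP_k$ and $\bbQ$. An \textit{OT barycenter} minimizes
\[
\cB_{\bbP}(\bbQ)\defeq\sum_{k=1}^K\lambda_k\OT_{c_k}(\bbP_k,\bbQ),\qquad \bbQ\in\cP(\cY).
\]
Call plans $\gamma_k\in\cP(\cX_k\times\cY)$ \textit{admissible} if they share their $y$-marginal. An \textit{SUOT barycenter} is the shared marginal of admissible plans that minimize
\begin{equation}\label{eq-suot}
\sum_{k=1}^K\lambda_k\Big[\int c_k\,d\gamma_k+\mathrm D_{\psi}\big((\gamma_k)_x\,\|\,\bbP_k\big)\Big].
\end{equation}
Here $\mathrm D_\psi(\mu\|\bbP)=\int\psi(d\mu/d\bbP)\,d\bbP$ if $\mu\ll\bbP$, and $+\infty$ otherwise. The function $\psi\ge0$ is convex and vanishes only at $1$. The main example is $\mathrm D_\psi=\tau\KL$.

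\subsection{Robustness setup}\label{sec-setup}

\textbf{Accuracy.} An \textit{aggregator} is any map $\cA$ from tuples $\bbP_{[1:K]}$ to $\cP(\cY)$. It is \textit{$\delta$-accurate} if, for every input,
\[
\cB_\bbP\big(\cA(\bbP_{[1:K]})\big)\le\min_{\bbQ}\cB_\bbP(\bbQ)+\delta .
\]
For example, one may discard any fraction $\delta/2$ of each source and return a barycenter of the rest.

\textbf{Corruption.} Let $\eps,\rho\in[0,1)$. We call $\bbP'_{[1:K]}$ an \textit{$(\eps,\rho)$-corruption} of $\bbP_{[1:K]}$ if, for every $k$,
\begin{equation}\label{eq-corr}
\bbP_k'=(1-\eps)\,r_k\bbP_k+\eps N_k,\qquad |r_k-1|\le\rho,
\end{equation}
where $r_k\bbP_k$ and $N_k$ are probability measures. The arbitrary measure $N_k$ models \textit{outliers}. The function $r_k$ models \textit{class imbalance}.

\textbf{Bias.} In the \textit{Euclidean setup}, $\cX_k=\cY$ is the unit ball of $\bbR^d$, $c_k(x,y)=|x-y|^2/4$ and $\lambda_k=1/K$. The \textit{maximal bias} of $\cA$ and the \textit{optimal bias} are
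\[
b_\cA(\eps,\rho)\defeq\sup\bbW_1\big(\cA(\bbP_{[1:K]}),\cA(\bbP'_{[1:K]})\big),\qquad
b^*_{K,d,\delta}(\eps,\rho)\defeq\inf_{\cA\ \delta\text{-accurate}}b_\cA(\eps,\rho).
\]
The supremum runs over all inputs and all their $(\eps,\rho)$-corruptions. The \textit{gross-error sensitivity} of $\cA$ is $\sup_{\eps>0}b_\cA(\eps,0)/\eps$. Outliers outside the ball can first be projected onto it, which preserves \eqref{eq-corr}.

\section{Related Works}

\textbf{Robust barycenters.} Barycenters with relaxed marginals were studied in the discrete setup by \citet{CPSV,Le,SVP}, for Gaussians by \citet{Ng}, and in the continuous setup by \citet{G}. The estimator we analyze is an entropic member of this family, and we do not claim it as new. \citet{CL} truncate the cost and prove consistency. \citet{CG} use a Huber cost and obtain a breakdown point of essentially $1/2$. They count how many entire sources must be replaced to send the barycenter to infinity, whereas we corrupt every source slightly and measure a bounded displacement. To our knowledge, no earlier work gives the optimal bias over all approximate barycenter methods.

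\textbf{Stability of OT.} H\"older stability of exact barycenters and multi-marginal maps is known when a source is regular \citep{CDM,HZ}. For entropic problems, there are Lipschitz bounds with constants exponential in the inverse regularization \citep{Lu}, and H\"older bounds without such constants \citep{EN}. See also \citet{Ch} for barycenters and \citet{APP} for unbalanced OT. The $\sqrt\eps$ term in our upper bound is an estimate of this second kind. Our results show that this term is removable for two sources and unavoidable for three.

\textbf{Sensitivity of algorithms.} \citet{YZo} prove an $\Omega(1/\delta)$ sensitivity bound for $(1-\delta)$-approximate matching. Polynomial lower bounds for constraint satisfaction follow from probabilistically checkable proofs and locally testable codes \citep{FY,FHY,YZa}. They concern discrete solutions. Our problem is convex, so solutions can be averaged and regularized, and a different argument is needed.

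\textbf{Borrowed tools.} Three-way transportation polytopes encode all linear programs \citep{DO}. Our gadget, with a surface for each variable and a loop for each equation, is a variant of that of \citet{DKPZ}. We amplify its gap by a tensor power, as in parallel repetition. Lemma~\ref{lem-corr} is a correlation argument of the fingerprinting type \citep{BUV,DSSUV}. The two-source lower bound uses the hashing of \citet{DIIM}, and resembles the induced-matching construction of \citet{Fi}.

\section{Main Results}

In \S\ref{sec-main} we state the optimal trade-off. In \S\ref{sec-upper} and \S\ref{sec-lower} we give its upper and lower halves. All \underline{\textit{proofs}} are in Appendix~\ref{app-proofs}.

\subsection{The Optimal Trade-off}\label{sec-main}

\begin{theorem}[Optimal bias of barycenter estimation]\label{thm-main}
Consider the Euclidean setup. Let $0<\delta\le\delta_0$, $0<\eps<1$, $0\le\rho<1$ and $\Lambda\defeq\log\frac{d}{\eps\delta}$. Assume $d\ge C\Lambda^4$. Then
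\[
\Lambda^{-2}\,\mathfrak r_K\ \lesssim\ b^*_{K,d,\delta}(\eps,\rho)\ \lesssim\ \Lambda\,\mathfrak r_K,
\qquad
\mathfrak r_K\defeq
\begin{cases}
\min\Big\{1,\ \dfrac{(\eps+\rho)\sqrt d}{\delta}\Big\},&K=2,\\[3mm]
\min\Big\{1,\ \sqrt{\dfrac{\eps d}{\delta}}+\dfrac{\rho\sqrt d}{\delta}\Big\},&K\ge3.
\end{cases}
\]
The upper bound is attained, even in total variation, by the smoothed SUOT barycenter \eqref{eq-smooth} with uniform $\nu$ and
\begin{equation}\label{eq-tuning}
\tau=\frac1\delta,\qquad \eta=\frac{\delta}{4d\log(4/\delta)} .
\end{equation}
\end{theorem}

For large $d$, the assumption covers all $\eps,\delta\ge\exp(-d^{1/4}/C)$, and so all inverse-polynomial values. No constant depends on $K$.

Theorem~\ref{thm-three}(b) below provides an absolute constant $b_0>0$. Define the \textit{tolerance} of $\cA$ as $\inf\{\eps:b_\cA(\eps,0)\ge b_0\}$. It plays the role of the breakdown point on a bounded domain.

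\begin{corollary}[Two sources versus three]\label{cor}
Let $0<\delta\le\delta_0$ and $d\ge C\log\log(d/\delta)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $K\ge3$, every $\delta$-accurate aggregator has gross-error sensitivity at least $C^{-1}\exp(d^{1/4}/C)$. The best tolerance $\eps^*$ of such aggregators satisfies
\[
\frac{\delta}{d\log(1/\delta)}\lesssim\eps^*\lesssim\frac{\delta\log\log(d/\delta)}{d}.
\]
\item For $K=2$, the aggregator \eqref{eq-tuning} has gross-error sensitivity at most $Cd\log(1/\delta)/\delta^2$ and tolerance at least $\delta/(C\sqrt d\log(d/\delta))$.
\end{enumerate}
\end{corollary}

\subsection{The Smoothed SUOT Barycenter}\label{sec-upper}

This subsection uses general costs. Fix a reference measure $\nu\in\cP(\cY)$, and parameters $\tau\ge1$ and $0<\eta\le1/2$. The \textit{smoothed SUOT barycenter} is the shared marginal of the admissible plans that minimize
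\begin{equation}\label{eq-smooth}
\cE(\gamma_{[1:K]})\defeq\sum_{k=1}^K\lambda_k\Big[\int c_k\,d\gamma_k+\tau\KL\big((\gamma_k)_x\|\bbP_k\big)+\eta\KL\big(\gamma_k\|(\gamma_k)_x\otimes\nu\big)\Big].
\end{equation}
The last term replaces the $c$-transform by its soft version
\[
f^{c_k}(x)\defeq-\eta\log\int e^{(f(y)-c_k(x,y))/\eta}\,d\nu(y).
\]

\begin{theorem}[Structure and accuracy]\label{thm-struct}
(a) Problem \eqref{eq-smooth} has a unique solution. There are continuous potentials with $\sum_k\lambda_kf_k\equiv m\in\bbR$ such that, with $u_k=f_k^{c_k}$,
\begin{equation}\label{eq-struct}
(\gamma_k)_x=e^{-u_k/\tau}\,\bbP_k,\qquad \gamma_k(dy|x)=e^{(u_k(x)+f_k(y)-c_k(x,y))/\eta}\,\nu(dy),\qquad |u_k|\le1 .
\end{equation}
(b) Suppose that a Markov kernel $y\mapsto\nu_y$ satisfies $\KL(\nu_y\|\nu)\le\mathcal H$ and $\int c_k(x,\cdot)\,d\nu_y\le c_k(x,y)+\delta/2$ for all $k,x,y$. If $\tau=1/\delta$ and $\eta\le\delta/(4\mathcal H)$, then the smoothed SUOT barycenter is $\delta$-accurate. In the Euclidean setup with uniform $\nu$, one can take $\mathcal H=d\log(4/\delta)$.
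\end{theorem}

Part (a) is the entropic counterpart of Theorems 1 and 2 of \citet{G}. Their $m$-congruence condition and their rejection-sampling weights keep the same form.

\begin{theorem}[Robustness]\label{thm-upper}
Let $\bbQ,\bbQ'$ be the smoothed SUOT barycenters of $\bbP_{[1:K]},\bbP'_{[1:K]}$, and let $T=\tau/\eta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any $K$ and any weights, if $\bbP'_{[1:K]}$ is an $(\eps,\rho)$-corruption of $\bbP_{[1:K]}$, then
\[
\TV(\bbQ,\bbQ')\lesssim\sqrt{\eps/\eta}+\rho\sqrt T .
\]
\item If $K=2$, $\lambda_1=\lambda_2$ and $\TV(\bbP_k,\bbP_k')\le\theta$ for $k=1,2$, then
\[
\TV(\bbQ,\bbQ')\lesssim\theta\min\Big\{T,\ \sqrt{T\log(2+1/\theta)}\Big\}.
\]
\end{enumerate}
\end{theorem}

The dimension of the sources does not enter these bounds. Only the complexity $\mathcal H$ of the space $\cY$ matters, through the choice of $\eta$.

\subsection{Lower Bounds for Every Aggregator}\label{sec-lower}

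In the next two theorems, $\cA$ is any $\delta$-accurate aggregator in the Euclidean setup, and $0<\delta\le\delta_0$.

\begin{theorem}[Three sources amplify outliers]\label{thm-three}
Let $K\ge3$ and $0<\eps<1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $d\ge C\Lambda^4$, then $b_\cA(\eps,0)\gtrsim\Lambda^{-2}\min\{1,\sqrt{\eps d/\delta}\}$.
\item If $d\ge C\log\log(d/\delta)$ and $\eps\ge C\delta\log\log(d/\delta)/d$, then $b_\cA(\eps,0)\ge b_0$ for an absolute constant $b_0>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The linear term]\label{thm-two}
Let $K\ge2$, $0<\theta<1$, $\Lambda_0=\log(d/\delta)$ and $d\ge C\Lambda_0^2$. Then
\[
\min\{b_\cA(\theta,0),\,b_\cA(0,\theta)\}\gtrsim\Lambda_0^{-2}\min\{1,\theta\sqrt d/\delta\}.
\]
\end{theorem}

\textbf{Idea of Theorem~\ref{thm-three}.} In the shape-color experiment of \citet{G}, each source prescribes one attribute of the barycenter. We use three attributes and let each source prescribe two. An optimal barycenter is then a joint law with given pairwise marginals, and such constraints can simulate a linear circuit.

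Our circuit reads $M$ signs from a small part of one source. It applies a Hadamard transform and then multiplies the result by a gain $G$. Ignoring logarithms, flipping one sign changes a mass $\eps=1/(GM)$ of the input. It changes a mass $1/\sqrt M=\sqrt{G\eps}$ of the solution, because the transform spreads one entry over all $M$ outputs.

An approximate method could simply discard the input of one such circuit. To prevent this, every point of a source takes part in about $d$ independent circuits. Discarding a mass $\delta$ then creates a total $\chi^2$-error of order $\delta$, which must be shared among all the circuits. Most of them survive if $G\lesssim d/\delta$. This gives the rate $\sqrt{\eps d/\delta}$.

\textbf{Scope.} The lower bounds extend in three ways.
\begin{itemize}[leftmargin=*]
\item They hold for randomized methods that are accurate in expectation. Indeed, $\cB_\bbP$ and $\bbW_1$ are convex, so one can pass to the mean output.
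\item They hold if only absolutely continuous inputs are allowed. Smoothing each input with the Euclidean kernel of Appendix~\ref{app-struct} preserves \eqref{eq-corr} and at most doubles $\delta$.
\item Theorem~\ref{thm-three} applies to the SUOT barycenter \eqref{eq-suot} with \textit{any} $\psi$, even a very weak penalty. The proof uses accuracy only at inputs where every SUOT barycenter is an exact barycenter; see the end of Appendix~\ref{app-three}.
\end{itemize}

\section{Illustrative Example}\label{sec-example}

In this section we switch off each of the two penalties in \eqref{eq-smooth}. The example has two sources of equal weight and a non-Euclidean cost.

\textbf{Setup.} Take a path with vertices $0,\dots,N$, where $N\ge4$ is even. Let $\cY=\{1,\dots,N\}$ be its edges, with $y$ joining $y-1$ and $y$, and let $\nu$ be uniform. Let $\cX_1$ be the even vertices and $\cX_2$ the odd ones. The cost is $0$ if $x$ is an endpoint of $y$, and $1$ otherwise.

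Let $z^0\in\cP(\cY)$ put mass $1/4$ on each end edge and spread the rest evenly. For $0\le t\le1/(4N)$, put $z^t(y)=z^0(y)+(-1)^yt$. Let $\bbP^t_k$ be the law of the endpoint in $\cX_k$ of an edge drawn from $z^t$. Only the masses of the vertices $0$ and $N$ depend on $t$, through the factors $1\mp4t$. So $\bbP^t_{[1:2]}$ is both a $(4t,0)$-corruption and a $(0,4t)$-corruption of $\bbP^0_{[1:2]}$.

\begin{proposition}[Both penalties are needed]\label{prop-example}
(a) Without smoothing, the SUOT barycenter of $\bbP^t_{[1:2]}$ is $z^t$ for every $\psi$. For $t=1/(4N)$ it moves by $1/8$ in total variation.

(b) Without unbalancedness, that is, under the constraints $(\gamma_k)_x=\bbP_k$, let $\eta\le1/C$ and $e^{-1/(C\eta)}\le t\le\eta$. For a suitable $N$, the barycenter \eqref{eq-smooth} moves by at least $\sqrt{t/\eta}/C$ in total variation.
\end{proposition}

With both penalties, Theorem~\ref{thm-upper}(a) bounds the displacement by $Ct\sqrt{\tau/\eta}$ for every $N$.

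\section{Discussion}

Once the $c$-transform is softened, the semi-unbalanced relaxation gives an essentially optimal trade-off between accuracy and robustness. The tuning rule is explicit: take $\tau$ to be the inverse of the acceptable excess cost. The results also limit what any robust barycenter can promise. With three or more sources, tolerating much more than a $\delta/d$ fraction of outliers requires assumptions on the data. The \underline{\textit{limitations}} are discussed in Appendix~\ref{app-lim}.

\appendix
\section{Proofs}\label{app-proofs}

\subsection{Proof of Theorem~\ref{thm-struct}}\label{app-struct}

\textbf{Part (a).} Fix $y_0\in\cY$. Let $\mathcal F$ consist of the tuples $f_{[1:K]}$ with $f_k(y_0)=0$, $\sum_k\lambda_kf_k=0$ and
\[
|f_k(y)-f_k(y')|\le2\max_{j,x}|c_j(x,y)-c_j(x,y')| .
\]
This set is convex, and it is compact in the uniform norm by Arzel\`a--Ascoli. For $f\in\mathcal F$, let $\mu_k$ be the probability measure proportional to $\exp(-f_k^{c_k}/\tau)\bbP_k$. Combine it with the conditional in \eqref{eq-struct}. The resulting plan has $y$-marginal $e^{(f_k+a_k)/\eta}\nu$, where
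\[
a_k(y)=\eta\log\int e^{(f_k^{c_k}(x)-c_k(x,y))/\eta}\,d\mu_k(x).
\]
Note that $|a_k(y)-a_k(y')|\le\max_x|c_k(x,y)-c_k(x,y')|$. Put $\bar a=\sum_k\lambda_ka_k$. Then $f\mapsto(\bar a-a_k-(\bar a-a_k)(y_0))_k$ is a continuous self-map of $\mathcal F$, so it has a fixed point by Schauder's theorem. At this point all $y$-marginals are proportional to $e^{\bar a/\eta}\nu$. Hence the plans $\gamma_k$ are admissible.

Add a constant to each $f_k$ so that $\int e^{-u_k/\tau}d\bbP_k=1$. The plans do not change, and $\sum_k\lambda_kf_k$ becomes a constant $m$. Now $\min u_k\le0\le\max u_k$ and $u_k$ has oscillation at most $1$. This gives \eqref{eq-struct}.

Let $\hat\gamma_{[1:K]}$ be admissible, with $x$-marginals $\hat\mu_k$. Substituting $c_k=u_k+f_k-\eta\log\frac{d\gamma_k(\cdot|x)}{d\nu}$ and $u_k=-\tau\log\frac{d\mu_k}{d\bbP_k}$ yields
\begin{equation}\label{eq-gap}
\cE(\hat\gamma_{[1:K]})=m+\sum_k\lambda_k\Big[\tau\KL(\hat\mu_k\|\mu_k)+\eta\int\KL\big(\hat\gamma_k(\cdot|x)\|\gamma_k(\cdot|x)\big)\,d\hat\mu_k(x)\Big].
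\end{equation}
So $\gamma_{[1:K]}$ is the unique minimizer.

\textbf{Part (b).} Take optimal plans to an exact barycenter, and pass $y$ through the kernel $\nu_y$. By convexity of $\KL$, this shows $\min\cE\le\min\cB_\bbP+\delta/2+\eta\mathcal H$. Let $\bbQ$ be the smoothed SUOT barycenter. Since $0\le c_k\le1$, Pinsker's inequality gives
\[
\OT_{c_k}(\bbP_k,\bbQ)\le\int c_k\,d\gamma_k+\TV(\mu_k,\bbP_k)\le\int c_k\,d\gamma_k+\tau\KL(\mu_k\|\bbP_k)+\frac1{8\tau}.
\]
Hence $\cB_\bbP(\bbQ)\le\min\cE+\delta/8\le\min\cB_\bbP+\delta$.

In the ball, let $\nu_y$ be the law of $(1-\delta/4)y+(\delta/4)U$ with $U\sim\nu$. Its relative entropy is $d\log(4/\delta)$. It moves $y$ by at most $\delta/2$, and the cost is $1$-Lipschitz in each variable. \qed

\subsection{Proof of Theorem~\ref{thm-upper}}

Primes mark the objects \eqref{eq-struct} for $\bbP'_{[1:K]}$. Put $\mu_k=(\gamma_k)_x$, $w_k=e^{-u_k/\tau}$, $\Delta_k=u_k-u_k'$ and $\varphi_k=f_k-f_k'$. Then $|\Delta_k|\le2$, and $\sum_k\lambda_k\varphi_k$ is constant. By the mean value theorem,
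\begin{equation}\label{eq-w}
w_k-w_k'=-\tilde w_k\Delta_k/\tau,\qquad w_k,\,w_k',\,\tilde w_k\in[1/e,e].
\end{equation}

\textbf{Part (a).} Define
\[
S=\sum_k\lambda_k\int\KL\big(\gamma_k(\cdot|x)\|\gamma_k'(\cdot|x)\big)\,d\mu_k,\qquad D^2=\sum_k\lambda_k\int\Delta_k^2\,d\bbP_k .
\]
The log-ratio of the two conditionals is $(\Delta_k(x)+\varphi_k(y))/\eta$. Its integral against $\gamma_k'$ is nonpositive. Therefore
\[
\eta S\le\sum_k\lambda_k\int(\Delta_k+\varphi_k)\,d(\gamma_k-\gamma_k')=\sum_k\lambda_k\int\Delta_k\,d(\mu_k-\mu_k').
\]
The terms with $\varphi_k$ cancel because a constant integrates to zero against $\bbQ-\bbQ'$. By \eqref{eq-corr},
\[
\mu_k-\mu_k'=(w_k-w_k')\bbP_k+w_k'(1-r_k)\bbP_k+\eps w_k'(r_k\bbP_k-N_k).
\]
With \eqref{eq-w}, this gives $\eta S+D^2/(e\tau)\le e\rho D+4e\eps$. Hence $\eta S+D^2/\tau\lesssim\eps+\tau\rho^2$. By Pinsker's inequality and the same decomposition,
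\[
\TV(\bbQ,\bbQ')\le\sum_k\lambda_k\TV(\gamma_k,\gamma_k')\lesssim\sqrt S+D/\tau+\rho+\eps\lesssim\sqrt{(\eps+\tau\rho^2)/\eta}.
\]

\textbf{Part (b).} With two sources, the change of the plans is a current driven by a single scalar potential. This allows a truncation argument of the kind used for scalar elliptic equations.

\underline{\textbf{Step 1}. The current.} Let $R_k=\bbP_k\wedge\bbP_k'$. Define $\bar\gamma_k,\bar\gamma_k'$ by the formulas \eqref{eq-struct} for $\gamma_k,\gamma_k'$, with both $\bbP_k$ and $\bbP_k'$ replaced by $R_k$. This changes each plan by at most $e\theta$ in $\|\cdot\|_1$. Put
\[
J_1=\bar\gamma_1-\bar\gamma_1',\qquad J_2=\bar\gamma_2'-\bar\gamma_2,\qquad M_k=\bar\gamma_k\vee\bar\gamma_k'.
\]
Both $(J_1)_y$ and $-(J_2)_y$ are within $2e\theta$ of $\bbQ-\bbQ'$ in $\|\cdot\|_1$. Also $(M_k)_x\le2eR_k$.

Define the constants $h_1=0$ and $h_2=-(\varphi_1+\varphi_2)/\eta$, and the functions
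\[
V=-\frac{\varphi_1}{\eta},\qquad V_1=h_1+\Big(\frac1\eta-\frac1\tau\Big)\Delta_1,\qquad V_2=h_2-\Big(\frac1\eta-\frac1\tau\Big)\Delta_2 .
\]
Let $Z_k(x,y)=V_k(x)-V(y)$. By \eqref{eq-struct}, $d\bar\gamma_1/d\bar\gamma_1'=e^{Z_1}$ and $d\bar\gamma_2'/d\bar\gamma_2=e^{Z_2}$. Using also \eqref{eq-w} and $T\ge2$, we get
\begin{equation}\label{eq-J}
J_k=\sgn(Z_k)\,(1-e^{-|Z_k|})\,M_k,\qquad (J_k)_x=-\frac{\sigma_k}{T}(V_k-h_k)R_k,
\end{equation}
where the functions $\sigma_k$ take values in $[1/e,2e]$.

For bounded nondecreasing $F$, the difference $F(V_k(x))-F(V(y))$ is zero or has the sign of $J_k$. Integrating it against $J_k$ and summing over $k$ gives
\begin{multline}\label{eq-test}
\sum_k\int|F(V_k)-F(V)|\,d|J_k|+\frac1T\sum_k\int F(V_k)\,\sigma_k\,(V_k-h_k)\,dR_k\\
=-\int F(V)\,d\big((J_1)_y+(J_2)_y\big)\le4e\theta\sup|F| .
\end{multline}

\underline{\textbf{Step 2}. The reweighting changes little.} Let $\{i,j\}=\{1,2\}$ with $h_i\le h_j$. For $F=\mathbf 1_{(h_j,\infty)}$, every term on the left of \eqref{eq-test} is nonnegative. So $\int(V_j-h_j)_+dR_j\lesssim T\theta$. The choice $F=-\mathbf 1_{(-\infty,h_i)}$ similarly gives $\int(V_i-h_i)_-dR_i\lesssim T\theta$. The total mass of $J_k$ is $O(\theta)$, so \eqref{eq-J} bounds the parts of opposite sign too. Returning to \eqref{eq-test}, we obtain, for both $k$ and all bounded nondecreasing $F$,
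\begin{equation}\label{eq-two}
\int|V_k-h_k|\,dR_k\lesssim T\theta,\qquad \int|F(V_k)-F(V)|\,d|J_k|\lesssim\theta\sup|F| .
\end{equation}

\underline{\textbf{Step 3}. The bound $T\theta$.} Exchanging the primed and unprimed inputs changes the sign of $h_2$, so assume $h_1\le h_2$. By \eqref{eq-J}, on $\{V(y)\ge h_1\}$ we have $J_1\le|V_1-h_1|M_1$. On the complement, $V(y)<h_2$, and so $-J_2\le|V_2-h_2|M_2$. By \eqref{eq-two}, $(\bbQ-\bbQ')(B)\lesssim T\theta$ for every Borel set $B$.

\underline{\textbf{Step 4}. The second bound.} Let $l=\log(2+1/\theta)$, $s=T\theta$ and $W=s+|V_1|$. Note that $|V_1|\le2T$. Take
\[
F(t)=\sgn(t)\log\big(1+\min\{|t|,s+4T\}/s\big).
\]
Then $\sup|F|\lesssim l$, and $F'\ge1/(2W)$ on $(V_1-W,V_1+W)$. So \eqref{eq-two} gives
\[
\int\min\{1,|Z_1|/W\}\,d|J_1|\lesssim\theta l,\qquad \int W\,dM_1\lesssim T\theta .
\]
Thus $|J_1|(|Z_1|\ge W)\lesssim\theta l$. Since $|J_1|\le|Z_1|M_1$, Cauchy--Schwarz yields
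\[
|J_1|(|Z_1|<W)^2\le\int_{|Z_1|<W}\frac{|Z_1|}{W}\,d|J_1|\cdot\int W\,dM_1\lesssim\theta^2Tl .
\]
Hence $\TV(\bbQ,\bbQ')\lesssim\theta(l+\sqrt{Tl})$. Use this bound if $l\le T$, and Step 3 otherwise. \qed

\subsection{Two Lemmas for the Lower Bounds}

We use the following fact: for $N\ge2$, there are $N$ unit vectors in dimension at most $C\log N$ whose pairwise inner products are at most $1/2$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound. We call such a family a \textit{code}.

\begin{lemma}[From barycenters to couplings]\label{lem-red}
There is an absolute constant $a_0>0$ with the following property. Let $d\ge C$, $k_0\in\{2,3\}$ and $K\ge k_0$, and let $\cA$ be $\delta$-accurate. For $k\le k_0$, let $\cZ_k$ be a finite set with $\log|\cZ_k|\le a_0d$, and let $\Phi_k:\cZ_k\to\bbR^{\lfloor d/2\rfloor}$ satisfy $|\Phi_k|\le2$. On $\cZ=\prod_k\cZ_k$ consider a cost
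\[
\omega(z)=\mathrm{const}-\sum_{k<k'}\langle\Phi_k(z_k),\Phi_{k'}(z_{k'})\rangle .
\]
Then to each tuple $p=(p_k\in\cP(\cZ_k))_{k\le k_0}$ one can assign a sub-probability measure $\Gamma_p$ on $\cZ$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\Gamma_p-\Gamma_{p'}\|_1\le40\,b_\cA(\eps,\rho)$ whenever $p'$ is an $(\eps,\rho)$-corruption of $p$;
\item some coupling $\Pi$ of $p$ has $\omega$-cost within $C\delta$ of the minimum over couplings, and $\Pi\wedge\Gamma_p$ has mass at least $1-C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose codes $(t_k(z_k))_{z_k\in\cZ_k}$ in mutually orthogonal subspaces of the remaining coordinates. Put $x_k(z_k)=(\Phi_k(z_k)/4,\ t_k(z_k)/2)$, which lies in the unit ball. Give $\cA$ exactly $\lfloor K/k_0\rfloor$ copies of each $(x_k)_\#p_k$, and let any remaining sources be the point mass at the origin. This construction preserves corruptions. Let $\bbQ$ be the output.

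Put $\alpha=\lfloor K/k_0\rfloor/K\ge1/5$ and $\bar x(z)=\alpha\sum_kx_k(z_k)$. The points $\bar x(z)$ lie in the ball and, thanks to the codes, are $1/10$-separated. Let $\phi$ equal $1$ on $[0,1/40]$, equal $0$ on $[1/20,\infty)$, and be affine in between. Define
\[
\Gamma_p(z)=\int\phi(|y-\bar x(z)|)\,d\bbQ(y).
\]
These bumps do not overlap. So $\Gamma_p$ has mass at most $1$, and every sum of the bumps with signs $\pm1$ is $40$-Lipschitz. This proves (i).

Glue optimal plans between $\bbQ$ and the $k_0$ sources. We get a pair $(Z,Y)$ with $Y\sim\bbQ$, where the law $\Pi$ of $Z$ couples $p$. Expanding squares, with $x_k=x_k(z_k)$,
\begin{equation}\label{eq-squares}
\alpha\sum_k|x_k-y|^2+(1-k_0\alpha)|y|^2=|y-\bar x(z)|^2+\frac{\alpha^2}8\omega(z)+(\alpha-\alpha^2)\sum_k|x_k|^2+\mathrm{const}.
\end{equation}
The expectation of the last two terms depends only on $p$. Let $\omega^*$ be the minimal $\omega$-cost. Compare $\bbQ$ with the image under $\bar x$ of a coupling that attains it. Accuracy gives
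\[
\bbE|Y-\bar x(Z)|^2+\frac{\alpha^2}8\big(\bbE\,\omega(Z)-\omega^*\big)\le4\delta .
\]
Both terms are nonnegative. So the event $|Y-\bar x(Z)|\le1/40$ has probability at least $1-C\delta$. The law of $Z$ restricted to this event is below both $\Pi$ and $\Gamma_p$. This proves (ii).
\end{proof}

\begin{lemma}[Correlation forces sensitivity]\label{lem-corr}
Let $s$ be uniform in $\{\pm1\}^J$, and let $\Gamma_s$ be sub-probability measures on a finite set $\cZ$. Let $h:\cZ\to\bbR^J$ satisfy $\max_j|h_j|\le\beta$ and $|h|\le\sigma$. Suppose
\[
\bbE\int\langle s,h\rangle_+\,d\Gamma_s\ge a\ge4\sigma>0 .
\]
Then $\|\Gamma_s-\Gamma_{s'}\|_1\ge a/(\beta J)$ for some $s,s'$ that differ in one coordinate.
\end{lemma}

\begin{proof}
Let $\Delta$ be the largest such distance. Put $\phi(t)=\min\{1,t_+/\sigma\}$, so that $t\phi(t)\ge t_+-\sigma$. Let $F_j(s)=\int h_j\,\phi(\langle s,h\rangle)\,d\Gamma_s$, and let $s^{(j)}$ be $s$ with coordinate $j$ flipped. This flip changes $\phi(\langle s,h\rangle)$ by at most $2|h_j|/\sigma$. Therefore
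\[
a-\sigma\le\sum_j\bbE\,s_jF_j(s)\le\frac12\sum_j\bbE|F_j(s)-F_j(s^{(j)})|\le\frac{\beta J\Delta}2+\bbE\int\frac{|h|^2}{\sigma}\,d\Gamma_s\le\frac{\beta J\Delta}2+\sigma .
\]
Since $a-2\sigma\ge a/2$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-three}}\label{app-three}

Take integers $\ell\ge0$ and $q,n\ge1$, and a real $R\ge2$. Put $M=4^\ell$, $G=2^q$ and $D=\ell+q$. For a sufficiently small absolute constant $a_1>0$, assume
\begin{equation}\label{eq-cond}
n(\ell+\log(q+1))\le a_1d,\qquad \ell\le G\le\frac{a_1n}{\delta R^2(\ell+1)},\qquad R^2\le a_1n,\qquad 4n\ell M\le e^{R^2/2}.
\end{equation}
In Parts 1--5 we prove that, for an absolute constant $C_1$,
\begin{equation}\label{eq-claim}
\eps\ge\frac{C_1}{GMR}\quad\Longrightarrow\quad b_\cA(\eps,0)\gtrsim\frac1{R\sqrt M}.
\end{equation}
In Part 6 we choose the parameters.

\underline{\textbf{Part 1}. A linear circuit.} Identify $\bbR^M$ with $(\bbR^4)^{\otimes\ell}$. Let $H_j$ act on the $j$-th factor by an orthogonal $4\times4$ matrix with entries $\pm1/2$. Then $H=H_\ell\cdots H_1$ is orthogonal, with entries $\pm M^{-1/2}$. For $\ell=0$ we set $H=1$.

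For $s\in\{\pm1\}^M$, and a number $m_0>0$ fixed below, consider the following equations in the unknowns $\xi_j,\xi_j'\in\bbR^M$, $0\le j\le D$:
\[
\begin{array}{lll}
\text{input:}&\xi_0=(m_0/R)\,s&(j=0),\\
\text{copy:}&\xi_j-\xi_j'=0&(0\le j\le D),\\
\text{mixing:}&\xi_j+\xi_j'-2H_j\xi_{j-1}=0&(1\le j\le\ell),\\
\text{doubling:}&\xi_j-\xi_{j-1}-\xi_{j-1}'=0&(\ell<j\le D).
\end{array}
\]
We call $j$ the \textit{layer} of a variable or equation. Let $A=(A_{ev})$ be the matrix of the left sides, indexed by scalar equations $e$ and scalar variables $v$. Its entries are $0$ or $\pm1$, and each row and column has between $1$ and $6$ nonzero entries. Put $g_j=2^{(j-\ell)_+}$. The unique solution $\xi^s$ is
\[
\xi^s_j=(\xi^s_j)'=g_j\frac{m_0}RH_{\min\{j,\ell\}}\cdots H_1s .
\]
Give a variable $v$ of layer $j$ the weight $m_v=m_0g_j$. Call $s$ \textit{tame} if $|\xi^s_v|\le m_v$ for all $v$. By Hoeffding's inequality, a uniform $s$ fails to be tame with probability at most $2\ell Me^{-R^2/2}$.

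\underline{\textbf{Part 2}. The circuit as a problem with pairwise marginals.} We build a multigraph, whose vertices and edges we call \textit{nodes} and \textit{links}, together with a list of \textit{cycles}.
\begin{itemize}[leftmargin=*]
\item For each equation $e$, create two nodes $e^-,e^+$ and two parallel links $e^\uparrow,e^\downarrow$ between them.
\item For each variable $v$, list the equations $e_1,\dots,e_r$ that contain it. Say that $v$ enters $e_i$ at $e_i^-$ and exits at $e_i^+$ if $A_{e_iv}=1$, and the other way round if $A_{e_iv}=-1$.
\item Add $r$ new links, the \textit{connectors} of $v$, from the exit of $e_i$ to the entry of $e_{i+1}$, cyclically.
\item The directed cycle $v^\uparrow$ runs alternately through the links $e_i^\uparrow$ and the connectors. The cycle $v^\downarrow$ does the same with the links $e_i^\downarrow$. Each visits $2r$ distinct nodes.
\end{itemize}
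A \textit{flag} is a triple (node, link, cycle) in which the node is an endpoint of the link and the link belongs to the cycle. The variable $v$ owns the $8r$ flags of its two cycles. On $v^\uparrow$, let $\sgn(t)=1$ if the node of the flag $t$ is the head of its link in the direction of travel, and $\sgn(t)=-1$ otherwise. On $v^\downarrow$, use the opposite signs. Define
\[
z^s(t)=m_v+\sgn(t)\,\xi^s_v\qquad\text{for a flag $t$ of $v$}.
\]
The signs of the flags of $v$ sum to zero. So we can fix $m_0$, independently of $s$, to make $\sum_tz^s(t)=1$. Since $\sum_jg_j=\ell+2G-1$ and $\ell\le G$,
\begin{equation}\label{eq-norm}
m_0MG\asymp1 .
\end{equation}
If $s$ is tame, then $z^s$ is a probability vector.

Let $\pi_1,\pi_2,\pi_3$ be the projections that forget one entry of a flag. Their values are called \textit{cells}, and $\mathcal C_k$ is the range of $\pi_k$. Put $p_k^s=(\pi_k)_\#z^s$. There are two kinds of cells.
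\begin{itemize}[leftmargin=*]
\item A cell (link, cycle), (node, cycle) or (node, connector) contains exactly two flags. They belong to the same variable $v$ and have opposite signs. We call this cell \textit{private} to $v$. Its mass is $2m_v$.
\item The cell $(e^\pm,e^\uparrow)$ contains one flag of each variable $v$ in $e$, with sign $\pm A_{ev}$. Its mass is $\sum_{v\in e}m_v\pm(A\xi^s)_e$. For $(e^\pm,e^\downarrow)$ the signs are reversed.
\end{itemize}
Now $(A\xi^s)_e=0$ except at the input equations, where it is $\pm m_0/R$. So each $p_k^s$ is a strictly positive probability vector for \textit{every} $s$. Flipping one sign of $s$ changes just four cells, each by $2m_0/R$. For such a neighbor $s'$,
\begin{equation}\label{eq-input}
\TV(p_k^s,p_k^{s'})\le\frac{4m_0}R\le\frac{C_1}{GMR}.
\end{equation}

\underline{\textbf{Part 3}. Approximate marginals determine the output.} Let $\tilde z$ be any probability vector on flags. The \textit{residual} of a cell in $\mathcal C_k$ is its mass under $(\pi_k)_\#\tilde z-p_k^s$. Put
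\[
\chi^2=\sum_{k=1}^3\sum_{\text{cells in }\mathcal C_k}\frac{\text{residual}^2}{p_k^s}.
\]
Let $\tilde\xi_v$ be the average of $\sgn(t)\tilde z(t)$ over the flags of $v$, and let $\zeta=\tilde\xi-\xi^s$. We claim that
\begin{equation}\label{eq-err}
|\zeta_D|\lesssim G\,\chi\sqrt{m_0(\ell+1)} .
\end{equation}

Put $y(t)=\sgn(t)(\tilde z-z^s)(t)$, so that $\zeta_v$ is the average of $y$ over the flags of $v$. If $t,t'$ form a private cell, then $|y(t)-y(t')|$ is the absolute value of its residual. Private cells connect all flags of $v$: the first two types go around each cycle, and the third joins the two cycles. So $|y(t)-\zeta_v|$ is at most the sum of the absolute residuals private to $v$.

The residual of $(e^+,e^\uparrow)$ equals $\sum_vA_{ev}\,y(e^+,e^\uparrow,v^\uparrow)$. Hence $|(A\zeta)_e|$ is at most a sum of $O(1)$ absolute residuals. If $e$ has layer $j$, these cells have mass $O(m_0g_j)$. Each cell is used for $O(1)$ equations. Writing $E_j$ for the Euclidean norm of $A\zeta$ over the equations of layer $j$, we get
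\[
\sum_{j=0}^D\frac{E_j^2}{m_0g_j}\lesssim\chi^2 .
\]
The input equations give $|\zeta_0|\le E_0$. Since $H_j$ is orthogonal, the mixing and copy equations give $|\zeta_j|\le|\zeta_{j-1}|+E_j$ for $1\le j\le\ell$. For $j>\ell$, we have $|\zeta_j|\le2|\zeta_{j-1}|+E_{j-1}+E_j$. Therefore
\[
\frac{|\zeta_D|}G\le2\sum_j\frac{E_j}{g_j}\lesssim\chi\Big(m_0\sum_j\frac1{g_j}\Big)^{1/2}\le\chi\sqrt{m_0(\ell+2)},
\]
which is \eqref{eq-err}.

\underline{\textbf{Part 4}. The tensor power.} From now on $s=(s^1,\dots,s^n)\in\{\pm1\}^{nM}$. Let $\cZ_k=\mathcal C_k^n$ and $p_k^s=\bigotimes_ip_k^{s^i}$. An element of $\cZ_k$ consists of two of the following three words of length $n$: a word of nodes, a word of links and a word of cycles.

Choose codes for the three types of words, in orthogonal subspaces. Let $\Phi_k(z_k)$ be the sum of the two codewords of $z_k$. There are $O(M(D+1))$ flags, so the first condition in \eqref{eq-cond} gives the size requirements of Lemma~\ref{lem-red}. Put
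\[
\omega(z)=3-\sum_{k<k'}\langle\Phi_k(z_k),\Phi_{k'}(z_{k'})\rangle .
\]
Any two of $z_1,z_2,z_3$ have one type of word in common. So $\omega(z)=0$ if all three pairs agree on their common word, and $\omega(z)\ge1/2$ otherwise. In the first case, in each position the node is on the link and the link is on the cycle. Thus $\{\omega=0\}$ is identified with the sequences of flags $(t_1,\dots,t_n)$. Let $\Gamma_s$ be the measure that Lemma~\ref{lem-red} assigns to $p^s$.

By the last condition in \eqref{eq-cond}, all $s^i$ are tame with probability at least $1/2$. Fix such an $s$. Then $\bigotimes_iz^{s^i}$ is a coupling of $p^s$ with zero $\omega$-cost. By Lemma~\ref{lem-red}(ii), the restriction of $\Pi\wedge\Gamma_s$ to $\{\omega=0\}$ has mass at least $1-C\delta\ge1/2$. Let $\tilde\Pi$ be its normalization, so that $\Gamma_s\ge\tilde\Pi/2$.

The $k$-th marginal of $\tilde\Pi$ has a density $\varrho_k\le(1-C\delta)^{-1}$ with respect to $p_k^s$. Hence $\int(\varrho_k-1)^2dp_k^s\lesssim\delta$. Since $p_k^s$ is a product measure, the centered functions of distinct coordinates form orthogonal subspaces of $L^2(p_k^s)$. The projection of $\varrho_k-1$ onto the $i$-th subspace is the density of the $i$-th coordinate, minus one. Let $\chi_i$ and $\zeta^i$ be the quantities of Part 3 for $s^i$ and the law of $t_i$ under $\tilde\Pi$. Bessel's inequality gives
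\begin{equation}\label{eq-bessel}
\sum_{i=1}^n\chi_i^2\lesssim\delta,\qquad\text{and so}\qquad\sum_{i=1}^n\chi_i\lesssim\sqrt{n\delta}.
\end{equation}

\underline{\textbf{Part 5}. Correlation with the signs.} Each coordinate of $\xi_D$ occurs in two equations, so it owns $16$ flags. If $t$ is a flag of the $a$-th coordinate of $\xi_D$, let $o(t)$ be $\sgn(t)$ times the $a$-th basis vector of $\bbR^M$. For all other flags let $o(t)=0$. Define $h(z)=(H^\top o(t_i))_{i\le n}\in\bbR^{nM}$ on $\{\omega=0\}$, and $h=0$ elsewhere. This function does not depend on $s$. Its entries are at most $M^{-1/2}$ in absolute value, and $|h|\le\sqrt n$.

When all $s^i$ are tame, \eqref{eq-err}, \eqref{eq-bessel} and \eqref{eq-norm} give
\begin{align*}
\int\langle s,h\rangle\,d\tilde\Pi
&=16\sum_i\Big\langle Hs^i,\ \frac{Gm_0}RHs^i+\zeta^i_D\Big\rangle\\
&\ge\frac{16\,n\,Gm_0M}R-CG\sqrt{Mm_0(\ell+1)n\delta}
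\ \ge\ \frac n{CR}-C\sqrt{G(\ell+1)n\delta}.
\end{align*}
By the upper bound on $G$ in \eqref{eq-cond}, the last term is at most $C\sqrt{a_1}\,n/R$. So for small $a_1$,
\[
\bbE\int\langle s,h\rangle_+\,d\Gamma_s\ge\frac n{CR}\ge4\sqrt n ,
\]
where the second inequality uses $R^2\le a_1n$. Lemma~\ref{lem-corr} with $J=nM$ gives neighbors $s,s'$ such that $\|\Gamma_s-\Gamma_{s'}\|_1\gtrsim1/(R\sqrt M)$.

The inputs $p^s$ and $p^{s'}$ differ in one tensor factor. By \eqref{eq-input}, $\TV(p_k^s,p_k^{s'})\le\eps$ for every $k$. The normalization $\tilde p_k$ of $p_k^s\vee p_k^{s'}$ therefore dominates both $(1-\eps)p_k^s$ and $(1-\eps)p_k^{s'}$. So $\tilde p$ is an $(\eps,0)$-corruption of both inputs. Lemma~\ref{lem-red}(i) gives $\|\Gamma_s-\Gamma_{s'}\|_1\le80\,b_\cA(\eps,0)$, which proves \eqref{eq-claim}.

\underline{\textbf{Part 6}. Choice of the parameters.} For (a), take $n=\lfloor a_1d/(3\Lambda)\rfloor$ and $R=\sqrt{6\Lambda}$. Let $G$ be the largest power of $2$ not exceeding $a_1n/(12\delta\Lambda^2)$. Let $M\ge1$ be the smallest power of $4$ with $C_1/(GMR)\le\eps$.

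Since $d\ge C\Lambda^4$, we have $G\asymp d/(\delta\Lambda^3)$, $G\ge\max\{\Lambda,C_1\}$ and $R^2\le a_1n$. It follows that $M\le4/\eps$ and $\ell\le\Lambda$. Also $G\le d/\delta$, so $q\le2\Lambda$. Finally, $4n\ell M\le16d\Lambda/\eps\le e^{3\Lambda}$. Thus \eqref{eq-cond} holds. As $M\le\max\{1,4C_1/(GR\eps)\}$, \eqref{eq-claim} gives
\[
b_\cA(\eps,0)\gtrsim R^{-1}\min\{1,\sqrt{GR\eps}\}\gtrsim\min\big\{\Lambda^{-1/2},\ \Lambda^{-7/4}\sqrt{\eps d/\delta}\big\}.
\]

For (b), take $\ell=0$, $M=1$, $R=2$ and $n=\lfloor a_1d/(2\log\log(d/\delta))\rfloor$. Let $G$ be the largest power of $2$ not exceeding $a_1n/(4\delta)$. Then $\log(q+1)\le2\log\log(d/\delta)$, and \eqref{eq-cond} holds. Now \eqref{eq-claim} gives $b_\cA(\eps,0)\gtrsim1$ for $\eps\ge C\delta/n$. \qed

\textbf{Remark on arbitrary $\psi$.} Accuracy was used only at inputs where all $s^i$ are tame. There the points $x_k(z_k)$ have constant norm, and a coupling with $\omega=0$ exists. By \eqref{eq-squares}, for every $y$, the average over the sources of the cost from $y$ to the nearest support point is at least $\min\cB_\bbP$. So reweighting cannot lower the transport term in \eqref{eq-suot}. Every minimizer of \eqref{eq-suot} therefore has zero penalty and gives an exact barycenter.

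\subsection{Proof of Theorem~\ref{thm-two}}

Let $l=\log(1/\delta)$, $n=\lfloor a_2d/\Lambda_0\rfloor$ and $L=\lfloor a_2\sqrt{n/l}/\delta\rfloor$, where $a_2>0$ is a small absolute constant. Since $d\ge C\Lambda_0^2$, we may assume that $n/l$ exceeds any given absolute constant and that $L\ge4$. Also $\log L\le\Lambda_0$.

\underline{\textbf{Part 1}. The sources.} Let $\cZ_1=\cZ_2=(\mathbb Z/L\mathbb Z)^n$. Let $X$ have independent coordinates with probabilities $\frac1L(1+\frac12\cos\frac{2\pi x_i}L)$. Let $p_1$ be the law of $X$. For $s\in\{\pm1\}^n$, let $p_2^s$ be the law of $X+s$. Define
\[
\iota(x)=\frac L{2\pi}\Big(\cos\frac{2\pi x_i}L,\ \sin\frac{2\pi x_i}L\Big)_{i\le n}\in\bbR^{2n}.
\]
Then $|\iota(x+s)-\iota(x)|\le\sqrt n$. Put $w=\sqrt{2nl}$. Call a pair $(x,x')$ \textit{near} if $|\iota(x)-\iota(x')|\le w$, and \textit{far} otherwise.

\underline{\textbf{Part 2}. The cost.} Take a standard Gaussian vector $g\in\bbR^{2n}$ and an independent uniform $u\in[0,1)$. Label $x$ by $\lfloor\langle g,\iota(x)\rangle/w+u\rfloor\bmod4$. Say that a pair \textit{conflicts} if its labels differ by $2$ modulo $4$. Given $t=\langle g,\iota(x')-\iota(x)\rangle/w$, this has probability $(1-\operatorname{dist}(t,2+4\mathbb Z))_+$.

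For a pair $(x,x+s)$, a conflict requires $|t|>1$, so it has probability at most $2\delta$. For a far pair, $t$ is a centered Gaussian with variance at least $1$. The conflict probability is a continuous positive function of this variance, with limit $1/4$ at infinity. So it is at least $1/C$.

Draw $N=\lceil Cn\log L\rceil$ independent labelings, and let $\omega(x,x')$ be the fraction of them in which the pair conflicts. Apply Hoeffding's inequality with a union bound over the far pairs, and Markov's inequality to the mean cost of $(X,X+s)$. This gives labelings for which
\begin{equation}\label{eq-hash}
\omega\ge1/C\ \text{ on all far pairs},\qquad \bbE_{s,X}\,\omega(X,X+s)\le6\delta .
\end{equation}
Let $\Phi_1(x)\in\bbR^{4N}$ list the indicator vectors of the labels of $x$, divided by $\sqrt N$. Let $\Phi_2(x')$ list those of the labels of $x'$ shifted by $2$, divided by $-\sqrt N$. Then $\omega=-\langle\Phi_1,\Phi_2\rangle$. For small $a_2$, Lemma~\ref{lem-red} applies and gives $\Gamma_s$ and $\Pi_s$ for the input $(p_1,p_2^s)$.

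Let $\Pi_s'$ be the restriction of $\Pi_s\wedge\Gamma_s$ to near pairs, and let $1-\beta_s$ be its mass. By Lemma~\ref{lem-red}(ii) and \eqref{eq-hash}, $\bbE\beta_s\lesssim\delta$.

\underline{\textbf{Part 3}. Correlation with the shift.} Put
\[
v_i(x,x')=\frac L{2\pi}\Big(\sin\frac{2\pi x_i'}L-\sin\frac{2\pi x_i}L\Big),\qquad U_s(x)=\frac L{2\pi}\sum_is_i\sin\frac{2\pi x_i}L .
\]
Then $\langle s,v\rangle=U_s(x')-U_s(x)$. The mean of $U_s$ is $0$ under $p_1$. Under $p_2^s$ it is $\bar u=\frac{nL}{8\pi}\sin\frac{2\pi}L\ge\frac n{2\pi}$.

Under either measure, Hoeffding's inequality bounds the probability of $|U_s-\bbE U_s|>t$ by $2e^{-t^2/(nL^2)}$. With $t_0=L\sqrt{nl}$, this gives $\bbE(|U_s-\bbE U_s|-t_0)_+\le\delta t_0$. The measure $\Pi_s-\Pi_s'$ has mass $\beta_s$, and its marginals are below $p_1$ and $p_2^s$. Hence
\[
\int\langle s,v\rangle\,d\Pi_s'\ge(1-\beta_s)\bar u-2t_0(\beta_s+\delta).
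\]
Since $\delta t_0\le a_2n$, the average of the right side over $s$ is at least $n/10$ when $a_2$ and $\delta_0$ are small.

On near pairs let $h_i=v_i\mathbf 1\{|v_i|\le40l\}$, and on far pairs let $h=0$. On near pairs, $|h|\le|v|\le w$ and $\sum_i|v_i-h_i|\le w^2/(40l)=n/20$. So
\[
\bbE\int\langle s,h\rangle_+\,d\Gamma_s\ge n/20\ge4w .
\]
Lemma~\ref{lem-corr} gives neighbors $s,s'$ with $\|\Gamma_s-\Gamma_{s'}\|_1\ge1/(800l)$.

\underline{\textbf{Part 4}. Small corruptions.} The measures $p_2^s$ and $p_2^{s'}$ differ in one factor. Both versions of this factor are at least $1/(2L)$, and they differ pointwise by at most $2\pi/L^2$. Join the two measures by $I=\lceil4\pi/(\theta L)\rceil$ equal linear steps. Each step has a density ratio in $[1-\theta,1+\theta]$, so it is both a $(\theta,0)$-corruption and a $(0,\theta)$-corruption. By Lemma~\ref{lem-red}(i), both biases are at least $1/(ClI)\gtrsim l^{-1}\min\{1,\theta L\}$. Finally, $l\le\Lambda_0$ and $L\gtrsim\sqrt d/(\delta\Lambda_0)$. \qed

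\subsection{Proofs of Theorem~\ref{thm-main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Theorem~\ref{thm-struct}, the tuning \eqref{eq-tuning} is $\delta$-accurate. It has $T=4d\log(4/\delta)/\delta^2$, and $\bbW_1\le2\TV\le2$ on the ball. For $K\ge3$, the upper bound is Theorem~\ref{thm-upper}(a). For $K=2$, it is Theorem~\ref{thm-upper}(b) with $\theta=\eps+\rho$.

Every $(\eps,0)$-corruption and every $(0,\rho)$-corruption is an $(\eps,\rho)$-corruption. So the lower bounds follow from Theorems~\ref{thm-three}(a) and~\ref{thm-two}, since $\Lambda_0\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A $\delta$-accurate aggregator is also $\delta_0$-accurate. For large $d$, apply Theorem~\ref{thm-three}(a) with accuracy $\delta_0$ and $\eps=\exp(-d^{1/4}/C)$. It gives $b_\cA(\eps,0)/\eps\gtrsim\eps^{-1/2}$. For bounded $d$, Theorem~\ref{thm-three}(b) shows that the sensitivity is at least $b_0$, which suffices.

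The upper bound on $\eps^*$ is Theorem~\ref{thm-three}(b). The remaining claims follow by inserting \eqref{eq-tuning} into Theorem~\ref{thm-upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-example}}

Draw an edge from $z^t$ and pair it with its endpoint in $\cX_k$. Call the resulting admissible plans \textit{planted}. Note that $\TV(z^t,z^0)=Nt/2$.

\textbf{Part (a).} The planted plans give the value $0$ in \eqref{eq-suot}. Any other plans with this value have exact marginals and use only incident pairs. On a path, the edge masses are determined by their sums at the vertices. So the barycenter is $z^t$.

\textbf{Part (b).} Take an even $N\asymp(\eta t)^{-1/2}$, with a sufficiently small implied constant. Since $t\le\eta\le1/C$, we have $4\le N\le1/(4t)$. Let $z$ be $z^0$ or $z^t$, and let $\bbP_{[1:2]}$ be the corresponding input. Define $f_1=-f_2$ by
\[
f_1(y+1)-f_1(y)=(-1)^y\,\eta\log\frac{z(y+1)}{z(y)} .
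\]
Its oscillation is at most $C\eta(\log N+N^2t)\le1/2$, by the choice of $N$ and the lower bound on $t$.

Let $\kappa_k(\cdot|x)$ be proportional to $e^{(f_k-c_k(x,\cdot))/\eta}\nu$. The planted conditional at $x$ is $\kappa_k(\cdot|x)$ conditioned on the edges incident to $x$. So its relative entropy with respect to $\kappa_k(\cdot|x)$ is at most $\beta=Ne^{-1/(2\eta)}$. As in \eqref{eq-gap}, on admissible plans with exact $x$-marginals the objective equals a constant plus
\[
\frac\eta2\sum_{k=1}^2\int\KL\big(\gamma_k(\cdot|x)\|\kappa_k(\cdot|x)\big)\,d\bbP_k(x).
\]
This is at most $\eta\beta$ for the planted plans, and hence also for the minimizer. By Pinsker's inequality and the triangle inequality, the barycenter is within $\sqrt{2\beta}$ of $z$ in total variation. Since $N\le1/t\le e^{1/(C\eta)}$, we have $\sqrt{2\beta}\le Nt/8$. So the two barycenters are at distance at least $Nt/4\asymp\sqrt{t/\eta}$. \qed

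\section{Limitations and Future Research Directions}\label{app-lim}

The rates match up to logarithmic factors, for small $\delta$ and for $d\ge C\Lambda^4$. We do not determine the optimal bias in low dimension or for $\eps$ below $\exp(-d^{1/4}/C)$. In particular, the exact growth of the gross-error sensitivity for $K\ge3$ remains open.

The lower bounds are worst-case, and their inputs have exponentially many modes. Structured classes of sources may allow a much smaller bias. Accuracy is measured by the barycenter objective, since without further assumptions the barycenter need not be unique. Finally, our upper bounds concern the minimizer of \eqref{eq-smooth}. Identity \eqref{eq-gap} controls the error of admissible near-minimizers, but we do not analyze the convergence of neural training.

\end{document}
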